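# HOW LONG CAN ACTIVATION STEERING ACCUMULATE IN THE KV CACHE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A steered transformer stores its interventions in the key–value (KV) cache and reads them again at every later step. Whether this stored effect builds up with length is disputed, and existing bounds contain constants that depend on the trained weights. We determine its length dependence for all softmax transformers with analytic position-wise maps, including those with rotary encodings and sliding windows. The tokens are a fixed sample of any stationary process, steering is constant after position $n$, and $n,T\to\infty$ with $T/n$ fixed. At each order in the steering coefficient, the possible responses form an explicit finite-dimensional space. This space depends only on the number $L$ of global attention layers from the intervention onward. The order-$j$ response saturates at length $T=n\exp((2+o(1))jL)$, whatever the weights, and the constant 2 is sharp. Before that length, the cache can remain almost silent and then deliver its whole effect. At a finite coefficient $\lambda$, the worst-case effect still to come is asymptotic to $2M(\lambda/R)^{\lceil\log(T/n)/(2L)\rceil}$, where $M$ bounds the response on the complex disc of radius $R$. Feedback through sampled text obeys no such horizon.

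## 1 INTRODUCTION

Adding a vector to the residual stream is an inexpensive way to change the behavior of a language model (Turner et al., 2023; Rimsky et al., 2024). A coefficient that works on short responses can, however, ruin long ones. Two explanations compete. Steering changes the sampled text, which changes later predictions. It also changes the cached keys and values, which affect later predictions even when the text stays the same.

Kang et al. (2026) blame the second mechanism. Anonymous (2027) model the first and argue that the cache contribution does not accumulate. They prove a length-independent bound on it and observe little growth between 16 and 256 tokens. They also find that the part due to the steered answer can grow while the part due to the steered prompt fades. This evidence leaves the question open. A bounded effect can arrive late, and no result says how long a flat measurement must last before it can be trusted.

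One might expect the answer to depend on the weights, since Lipschitz constants multiply across layers. On stationary text it does not. In logarithmic time, every global attention head acts on a weak perturbation as the same first-order filter. The weights decide how these filters are combined, but cannot change their relaxation rate. Depth alone therefore limits how long an effect can be delayed, and each global layer extends the first-order limit by a factor of $e^2$ in length.

**Contributions.** We prove four results.

(i) We characterize the fixed-token response at every order in the coefficient. Every transformer's response lies in an explicit space, and every element of that space occurs (Theorem 1).

(ii) We locate the saturation horizon at order $j$, with matching bounds in a window of width about $L^{1/3}$ in log-length (Theorem 2).

(iii) We obtain the exact large-depth worst case at finite coefficients. Each factor $e^{2L}$ in length removes one power of the coefficient from the remaining transient (Theorem 3).

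(iv) We identify the length at which a flat fixed-token measurement becomes conclusive. We also show that no weight-independent horizon exists if the text is sampled or non-stationary (Section 3).

**Related work.** Besides Proposition 2 of Anonymous (2027), the closest result is due to Xiang (2026). It bounds the direct influence of a prompt at length $t$ by a model-dependent constant times $(L+\log t)^{L-1}/t$. Our bounds are relative to the response itself, contain no weights, and have matching converses. Blumer et al. (2026) derive an ODE in logarithmic time for the cache distribution of a deep transformer and exploit its triangular dependence across layers. That structure also underlies Theorem 1. Taimeskhanov & Garreau (2026) study steered sampling through such an ODE for one layer. Iterated causal averaging has been used to explain position bias (Wu et al., 2025; Chowdhury, 2026). We treat arbitrary weights and all nonlinear orders.

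Our analytic tools are classical. The link between continuous Cesàro averaging and shift operators goes back to Brown et al. (1965). That $e^{-\tau}P(\tau)$ attains its maximum modulus on $[0,2\deg P]$ is a standard fact about weighted polynomials (Mhaskar & Saff, 1985), and it is the prototype of our first-order horizon. Borwein & Erdélyi (1995) give related inequalities for exponential sums. We use Blaschke products and the Takenaka–Malmquist basis (Garcia et al., 2016) and prove the estimates we need.

## 2 THEORETICAL FRAMEWORK

We first derive the form of the response and then determine how late it can change. Appendix A contains the full proofs.

### 2.1 Notation and setup

Tokens from a finite vocabulary are embedded in $\mathbb R^d$ and pass through finitely many layers. An attention head has query, key and value maps $q,k,\nu$ and an orthogonal matrix $O$. At position $i$ it returns

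$$\frac{\sum_s e^{\langle q(h_i),\,O^{s-i}k(h_s)\rangle}\,\nu(h_s)}{\sum_s e^{\langle q(h_i),\,O^{s-i}k(h_s)\rangle}}.\tag{1}$$

A *global* head sums over all $s\le i$, and a *local* head sums over a fixed window ending at $i$. The layer replaces $h_i$ by a function $\Phi$ of $h_i$ and its head outputs. The maps $q,k,\nu,\Phi$ are real-analytic and otherwise arbitrary. This covers rotary encodings, residual connections, GELU and SiLU blocks, and normalization with a positive stabilizer.

A *schedule* is a step function $u:(0,\infty)\to[-1,1]$ with finitely many jumps that is constant on $(1,\infty)$. At the input of one layer we apply

$$h_i\leftarrow h_i+\lambda\,u(i/n)\,v.$$

Here $n$ is the length of the existing context. The schedules $\mathbf 1_{(1,\infty)}$, $\mathbf 1_{(0,1]}$ and $1$ steer the answer, the prompt and all positions, respectively. The *cache depth* $L\ge1$ is the number of layers, from the steered layer onward, that contain a global head.

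**Assumption 1 (Fixed stationary text)** *The tokens $(y_i)_{i\in\mathbb Z}$ form a stationary process whose law does not depend on $\lambda$. The transformer reads $y_1,\dots,y_T$.*

We assume neither ergodicity nor mixing. Let $h_T$ be the final residual vector under the schedule, and let $h'_T$ be the one obtained when only position $T$ is steered. For a real-analytic *readout* $z$, the *response* is

$$\Delta_{n,T}(\lambda):=\mathbb E\,z(h_T,h'_T).$$

Readouts include linear scores, token probabilities, $\|h_T-h'_T\|^2$, and the KL divergence between the two next-token distributions. We ask: ***Which functions of length can the response be, and after what length must it stop changing?***

### 2.2 An exact law for the cache response

Write $\tau=\log(T/n)$ and let $(\mathcal Cf)(x):=x^{-1}\int_0^xf$ be the Cesàro average. Define

$$\mathcal S_{j,L}:=\operatorname{span}\{\tau^ke^{-p\tau}:\ 0\le p\le j,\ \ 0\le k\le p(L-1)\},\tag{2}$$

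where $p$ and $k$ are integers.

**Theorem 1 (Response law)** *Under Assumption 1, let $n\to\infty$ with $T/n\to e^\tau>1$. For every real $\lambda$, the response converges to a limit $\Delta(\lambda,\tau)$ that is real-analytic in $\lambda$. Write its Taylor series at zero as $\sum_j\Delta_j(\tau)\lambda^j$. Then:*

*(i) $\Delta_j\in\mathcal S_{j,L}$ for every $j\ge0$.*

*(ii) $\Delta_1(\tau)=\sum_{k=0}^Lc_k\,(\mathcal C^ku)(e^\tau)$, with constants $c_k$ that do not depend on the schedule.*

*(iii) If $u\equiv1$, then $\Delta(\lambda,\tau)$ does not depend on $\tau$, for every real $\lambda$.*

*(iv) Conversely, let $j\ge1$ and $S\in\mathcal S_{j,L}$. Under answer steering, some transformer of cache depth $L$ has $\Delta(\lambda,\tau)=\lambda^jS(\tau)$ on every text, with a coordinate of $h_T$ as readout. The same $\Delta_0,\dots,\Delta_j$ are attained by a pre-RMSNorm transformer whose feed-forward blocks have one hidden layer and any given non-polynomial analytic activation.*

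*Proof sketch.* Each Taylor coefficient of a residual vector is asymptotically a finite sum of stationary processes multiplied by functions of $i/n$. Position-wise maps and local heads multiply these functions together. By the mean ergodic theorem, a global head also applies $\mathcal C$ once. The spaces in Eq. 2 record what these two operations produce. See Appendix A.1.

The powers of $\mathcal C$ have kernels $x^{-1}\log^{k-1}(x/t)/(k-1)!$. Part (ii) therefore says that distant cached interventions act with density $T^{-1}P(\log(T/s))$ at position $s$, where $P$ is a polynomial of degree less than $L$. Training can only choose its coefficients.

### 2.3 Saturation and the accumulation horizon

Each $\Delta_j$ has a limit $\Delta_j(\infty)$. Its coefficients in Eq. 2 are unrestricted, so large terms can cancel over long ranges. The next theorem determines how long such cancellation can last. For $j\ge1$ and a margin $\delta>0$, set

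$$\tau_j:=2j(L-1)+2\sum_{p=1}^j\frac1p,\qquad \eta_j(\delta):=14j^2L\exp\Big(-\frac\delta9\min\big\{1,\sqrt{\delta/L}\big\}\Big).\tag{3}$$

Thus $\tau_1=2L$, $\tau_2=4L-1$ and $\tau_j\le2jL$. For fixed $j$, the error $\eta_j(\delta)$ tends to zero as $L\to\infty$ when $\delta$ is a large enough multiple of $L^{1/3}\log^{2/3}L$.

**Theorem 2 (Sharp horizon)** *Fix $j\ge1$ and $\delta>0$, and write $\eta=\eta_j(\delta)$.*

*(i) For every transformer of cache depth $L$, stationary text, schedule and readout,*

$$\sup_{\tau\ge\tau_j+\delta}|\Delta_j(\tau)-\Delta_j(\infty)|\le\eta\,\sup_{\tau>0}|\Delta_j(\tau)-\Delta_j(\infty)|.$$

*(ii) Let $\gamma$ be the centered Gaussian density of variance $\frac83\sqrt{\delta L}$. For every measurable $\varphi:\mathbb R\to[-1,1]$ that vanishes on $(\tau_j-\delta,\infty)$, some transformer of cache depth $L$ has $\sup_{\tau>0}|\Delta_j-\varphi*\gamma|\le\eta$ under answer steering.*

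*(iii) For every $t_0\le\tau_j-\delta$, some such transformer has $\Delta_j(\infty)=1$, $-\eta\le\Delta_j\le1+\eta$, and*

$$|\Delta_j(\tau)|\le\eta\ \text{ for }0<\tau\le t_0-\delta,\qquad|\Delta_j(\tau)-1|\le\eta\ \text{ for }\tau\ge t_0+\delta.$$

*Proof sketch.* Every transient is the output of one fixed all-pass filter whose input has ended by time zero. The largest group delay of this filter is $\tau_j$, and an exponentially weighted Plancherel estimate gives (i). Slowly varying inputs are delayed by almost exactly $\tau_j$. Running the filter backward from a smooth target gives (ii) and (iii). See Appendix A.2.

Anonymous (2027) find that concept effects are approximately linear in $\lambda$ and degradation effects approximately quadratic. The horizons at these two orders are $ne^{2L}$ and $ne^{4L-1}$. A quadratic effect can therefore first appear long after every linear effect has settled.

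### 2.4 Finite steering coefficients

We say that a response has *scale* $(M,R)$ if, for every $\tau>0$, the function $\Delta(\cdot,\tau)$ extends holomorphically to $|\lambda|<R$ and is bounded there by $M$. Every response has a scale, by Lemma A.1. These two numbers concern the end-to-end response and place no condition on individual layers.

**Theorem 3 (Staircase law)** *Suppose the response has scale $(M,R)$, and let $\lambda=rR$ with $0<r<1$. For every integer $J\ge1$, every $\delta>0$ and every $\tau\ge2JL+\delta$,*

$$|\Delta(\lambda,\tau)-\Delta(\lambda,\infty)|\le2M\big(r^{J+1}+2J\eta_J(\delta)\big).\tag{4}$$

*Moreover, for every non-integer $\alpha>0$,*

$$\lim_{L\to\infty}\ \sup\ |\Delta(rR,2L\alpha)-\Delta(rR,\infty)|=2M\,r^{\lceil\alpha\rceil},\tag{5}$$

*where the supremum is over all responses of cache depth $L$ and scale $(M,R)$.*

*Proof sketch.* Theorem 2 makes the first $J$ Taylor coefficients of the transient negligible, and the Schwarz lemma bounds the rest. A delayed switch at order $\lceil\alpha\rceil$ attains the bound. See Appendix A.3.

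## 3 FROM THE RESPONSE LAW TO STEERING EXPERIMENTS

We now consider what measurements of the cache can show, and which hypotheses the horizon needs. The proofs are in Appendix A.4.

### 3.1 What a fixed-token comparison establishes

Theorem 1(iii) gives a precise form of the non-accumulation claim of Anonymous (2027). If all positions of a stationary text are steered, the limiting response is flat for every transformer. Such flatness carries no information about what happens when steering is switched on or off within a context. For those schedules, the length of the experiment matters. Write $\operatorname{osc}_If:=\sup_If-\inf_If$.

**Corollary 1 (Conclusive evaluation length)** *If $\eta=\eta_j(\delta)<1/2$, every response of cache depth $L$ satisfies*

$$\operatorname{osc}_{(0,\infty)}\Delta_j\le(1-2\eta)^{-1}\operatorname{osc}_{(0,\tau_j+\delta]}\Delta_j.$$

*Some response of cache depth $L$ has $|\Delta_j|\le\eta$ on $(0,\tau_j-2\delta]$ and $\Delta_j(\infty)=1$.*

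Long delays do not require large weights. A chain of $L$ uniform averaging heads has $\Delta_1(\tau)=\Pr[\mathrm{Poisson}(\tau)\ge L]$ under answer steering. For $L=12$, less than $10^{-4}$ of the effect is visible at $T=16n$, and half of it arrives only after $T=10^5n$.

The transformers constructed for Theorem 2 embed all tokens identically, so they respond in the same way on their own samples. An affine function of the readout can serve as the logit of an undesirable token. That token is then rare before the chosen onset and dominant after it. If only the current position is steered, it stays rare. The cache alone can thus cause delayed degradation in free generation.

### 3.2 Recency-weighted attention

A shared recency bias changes only the clock.

**Proposition 1 (Change of clock)** *Let $\varpi$ be positive and continuous on $[0,\infty)$, and suppose every global head adds $\log\varpi(s/n)$ to the logit of position $s$. Then Theorems 1–3 hold after the scaled position $x$ is replaced by $X(x)=\int_0^x\varpi\big/\int_0^1\varpi$. In particular, $\tau=\log X(T/n)$.*

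This $\tau$ is the limit of the intrinsic time $\sum_{n<t\le T}a_t$ of Anonymous (2027), with $a_t=\varpi(t/n)/\sum_{s\le t}\varpi(s/n)$. For a linear bias of small slope $a$ with $an$ large, $\tau\approx a(T-n)$. The order-$j$ horizon is then about $2jL/a$ generated tokens.

### 3.3 Text feedback and distinguished prompts

Both parts of Assumption 1 are needed for a horizon that is independent of the weights.

**Proposition 2 (No horizon outside Assumption 1)**

*(i) There is a one-layer transformer with zero cache contribution whose limiting first-order response, on its own samples, is $1+\tau$.*

*(ii) Suppose the prompt and the answer use disjoint sets of tokens, and all positions are steered. For every polynomial $Q$, some one-layer transformer has a coordinate of $h_T-h'_T$ that converges to $\lambda Q(1-e^{-\tau})$.*

The first-order response to a fixed stationary text is bounded and saturates near $\tau=2L$ at the latest. Feedback through sampled tokens can make it grow forever with a single layer.

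## 4 CONCLUSIONS

On fixed stationary text, the length dependence of steering is confined to explicit spaces determined by depth. The cache can accumulate, and can hide its accumulation, until length about $ne^{2jL}$ at order $j$. No choice of weights extends this horizon.

The results concern the limit of a long existing context. The rate of convergence to that limit depends on the model and the text, and attention sinks or slow rotary frequencies can make it poor. The numerical constants in Eq. 3 are not optimized. We have not measured how closely trained models approach the horizon. Theorem 1(ii) reduces that question, at first order, to estimating $L+1$ numbers.

## APPENDIX

## A TECHNICAL RESULTS

Appendix A.1 reduces transformers to the spaces $\mathcal S_{j,L}$. Appendices A.2 and A.3 analyze those spaces, and Appendix A.4 proves the statements of Section 3.

### A.1 Proof of Theorem 1

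Throughout, we divide the numerator and denominator of Eq. 1 by the number of attended positions, so that both are averages.

**Lemma A.1** *For every $\Lambda\ge0$ there is $\rho>0$ such that all residual vectors, head averages and readouts extend holomorphically to $\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,[-\Lambda,\Lambda])<\rho\}$. They are bounded there uniformly in $n$, the position and the text.*

*Proof.* For real $\lambda_0\in[-\Lambda,\Lambda]$, head outputs are convex combinations of values. By induction over layers, all residual vectors lie in one compact ball, and all denominators are at least some $c>0$.

Let $\lambda_0$ be the point of $[-\Lambda,\Lambda]$ nearest to $\lambda$. We show by induction that each quantity is holomorphic and within $C|\lambda-\lambda_0|$ of its value at $\lambda_0$. A real-analytic map has a Lipschitz holomorphic extension to a complex neighborhood of any real ball, so it preserves this property for small $\rho$. The same holds for the summands in Eq. 1, uniformly over orthogonal matrices. Averaging preserves it, and so does division once $C\rho<c/2$. We shrink $\rho$ only finitely many times. □

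Below, a *stationary process* means $\xi_i=F((y_{i+r})_{r\in\mathbb Z})$ with $F$ bounded and measurable.

**Lemma A.2** *Let $\xi$ be a vector-valued stationary process, $O$ an orthogonal matrix and $\Theta$ a continuous function. There is a stationary process $\bar\Theta$ with the following property. For every bounded $g$ with finitely many discontinuities, and every sequence $i=i_n$ with $i/n\to x>0$,*

$$\mathbb E\Big|\frac1i\sum_{s\le i}\Theta(\xi_i,\xi_s,O^{s-i})\,g(s/n)-\bar\Theta_i\,(\mathcal Cg)(x)\Big|\to0.$$

*Proof.* Put $A_m=m^{-1}\sum_{r=0}^{m-1}\Theta(\xi_0,\xi_{-r},O^{-r})$. If $\Theta$ is a polynomial, diagonalizing $O$ writes $A_m$ as a finite sum of terms

$$P_1(\xi_0)\cdot\frac1m\sum_{r=0}^{m-1}\zeta^rP_2(\xi_{-r}),\qquad|\zeta|=1.$$

Von Neumann's theorem states that the Cesàro averages of the powers of a unitary operator converge strongly. Applied to $\zeta$ times the shift, it shows that these terms converge in $L^2$. Uniform polynomial approximation gives $L^2$ convergence of $A_m$ for continuous $\Theta$. Let $\bar\Theta_0$ be the limit and $\bar\Theta_i$ its shifts.

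By stationarity we may move position $i$ to $0$. If $g$ is the indicator of $(x_0,\infty)$ with $x_0\ge0$, the average becomes $(m/i)A_m$ with $m/i\to(1-x_0/x)_+=(\mathcal Cg)(x)$. The claim follows for step functions by linearity. It follows for general $g$ because $g$ is Riemann integrable on bounded intervals and $\Theta$ is bounded on the relevant set. □

**Function spaces.** Let $D$ consist of $1$ and the jumps of $u$, and put $\mathcal S_{j,0}:=\mathbb R$. Let $\mathcal F_{0,\ell}$ be the constant functions. For $j\ge1$, let $\mathcal F_{j,\ell}$ consist of the bounded functions $f$ on $(0,\infty)$ that are continuous off $D$ and for which $\tau\mapsto f(e^\tau)$, on $\tau>0$, lies in $\mathcal S_{j,\ell}$. These spaces increase with $\ell$, and

$$\mathcal F_{j,\ell}\cdot\mathcal F_{j',\ell}\subseteq\mathcal F_{j+j',\ell},\qquad\mathcal C\mathcal F_{j,\ell}\subseteq\mathcal F_{j,\ell+1}.\tag{A.1}$$

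The first inclusion follows from Eq. 2. For the second, $\mathcal C$ fixes constants, and

$$(\mathcal Cf)(e^\tau)=e^{-\tau}\Big(\int_0^1f+\int_0^\tau e^tf(e^t)\,dt\Big).$$

Up to multiples of $e^{-\tau}$, this map fixes constant terms and sends $\tau^ke^{-\tau}$ to $\tau^{k+1}e^{-\tau}/(k+1)$. For $p\ge2$, it sends $\tau^ke^{-p\tau}$ to $e^{-p\tau}$ times a polynomial of degree $k$.

**Types.** Say that a uniformly bounded random array $a_{n,i}$ has *type* $(j,\ell)$ if there are finitely many stationary processes $\xi^\beta$ and functions $f_\beta\in\mathcal F_{j,\ell}$ such that

$$\mathbb E\Big|a_{n,i}-\sum_\beta\xi_i^\beta f_\beta(i/n)\Big|\to0\quad\text{whenever }i/n\to x\in(0,\infty)\setminus D.\tag{A.2}$$

Vectors are treated coordinatewise, and type $0$ means $j=0$. Sums and fixed shifts of position preserve types. Products add the index $j$, by Eq. A.1. A continuous function of type-$0$ arrays has type $0$.

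Now let $a$ have type $0$, $b$ type $(j_1,\ell)$ and $c$ type $(j_2,\ell)$. We claim that, for continuous $\Theta$,

$$b_{n,i}\cdot\frac1i\sum_{s\le i}\Theta(a_{n,i},a_{n,s},O^{s-i})\,c_{n,s}\quad\text{has type }(j_1+j_2,\ell+1).\tag{A.3}$$

The error in Eq. A.2 at position $\lceil nx'\rceil$ is bounded and tends to zero for almost every $x'$. Its average over $s\le i$ therefore vanishes by dominated convergence. Since $\Theta$ is uniformly continuous on bounded sets, we may replace $a,b,c$ by their approximations. Absorb the stationary factors of $c$ into $\Theta$ and apply Lemma A.2. Each resulting term is a stationary process times $f\cdot\mathcal Cg$, with $f\in\mathcal F_{j_1,\ell}$ and $g\in\mathcal F_{j_2,\ell}$. Eq. A.1 proves the claim.

**Induction over layers.** We show that the order-$j$ Taylor coefficient of each residual vector has type $(j,\ell)$, where $\ell$ counts the global layers passed since the intervention. Lemma A.1 and Cauchy's estimate give uniform boundedness. The embeddings are stationary, and coefficients with $j\ge1$ vanish below the intervention. The intervention adds the first-order coefficient $u(i/n)v$, which has type $(1,0)$.

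By the chain rule, the order-$j$ coefficient of an analytic map is a finite sum of products. Each product consists of a continuous function of the order-zero inputs and of input coefficients whose orders sum to $j$. Hence position-wise maps preserve the induction hypothesis. So do local heads, which are analytic maps of finitely many shifted arrays once $i$ exceeds the window. For a global head, the same expansion writes each coefficient of the numerator and denominator as a sum of terms of the form in Eq. A.3. Their quotient is a position-wise analytic map, because the order-zero denominator is bounded below. This completes the induction.

The argument also applies to the array $h'_i$. Its heads read unsteered vectors at all positions $s<i$, and the term $s=i$ contributes $O(1/i)$ to each coefficient of a global average.

**Parts (i)–(iii).** Apply the readout and take expectations in Eq. A.2. The order-$j$ coefficient of $\Delta_{n,T}$ converges to $\sum_\beta\mathbb E[\xi_0^\beta]f_\beta(e^\tau)$, which lies in $\mathcal S_{j,L}$. By Lemma A.1 and Montel's theorem, the responses form a normal family on a connected neighborhood of $[-\Lambda,\Lambda]$. All subsequential limits have the same Taylor series at zero, so they coincide. This proves convergence for every real $\lambda$, analyticity of the limit, and (i).

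At order one, each product above contains exactly one first-order factor. The functions that occur are therefore $u,\mathcal Cu,\dots,\mathcal C^Lu$, and their stationary multipliers do not depend on $u$. This gives (ii). If $u\equiv1$, all functions that occur at any order are constant. Every $\Delta_j$ is then constant, and the identity theorem gives (iii).

**Part (iv).** For answer steering, put

$$u_k(\tau):=(\mathcal C^ku)(e^\tau)=1-e^{-\tau}\sum_{r<k}\frac{\tau^r}{r!},\qquad0\le k\le L.$$

These functions span $\mathcal S_{1,L}$, so their $j$-fold products span $\mathcal S_{j,L}$. Hence $S=P(u_0,\dots,u_L)$ for a homogeneous polynomial $P$ of degree $j$.

Use residual coordinates $(x_0,\dots,x_L,o)$, embed every token as zero, and steer along $x_0$. Layer $k$ has one global head with zero logits, which writes the average of $x_{k-1}$ into $x_k$. The last layer then sets $o=P(x_0,\dots,x_L)$. Convergence of Riemann sums gives $x_k\to\lambda u_k(\tau)$, so $o\to\lambda^jS(\tau)$. When only position $T$ is steered, $x_k\to0$ for $k\ge1$, and $o\to\lambda^jS(0)$.

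For the standard architecture, add a coordinate and embed every token as the corresponding unit vector $e$. On $e^\perp$, the derivative of RMSNorm at $e$ is $c_0I$ for some $c_0>0$. Use the same heads with output weight $1/c_0$, and set all feed-forward blocks but the last to zero. Then $x_k$ vanishes at order zero and has limiting first-order coefficient $u_k$. It suffices for the last block to write into $o$ a function whose degree-$j$ Taylor polynomial at $\bar e=\mathrm{RMSNorm}(e)$ is $c_0^{-j}P$.

Such a block exists by the argument of Leshno et al. (1993). Choose $b_0$ at which neither the activation $\phi$ nor any of its derivatives vanishes. The degree-$j$ Taylor polynomial of $h\mapsto\phi(\langle w,h-\bar e\rangle+b_0)$ is a polynomial in $w$, and its $w^\beta$ coefficient is a nonzero multiple of $(h-\bar e)^\beta$. Finite linear combinations over $w$ therefore give every polynomial of degree at most $j$. □

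### A.2 Proof of Theorem 2

For $1\le p\le j$, let $m_p=p(L-1)+1\le pL$, and put $N=\sum_pm_p$. Then $\mathcal S_{j,L}=\mathbb R\oplus\mathcal E$, where

$$\mathcal E=\operatorname{span}\{\tau^ke^{-p\tau}:1\le p\le j,\ 0\le k<m_p\}\subset L^2(0,\infty).$$

The space $\mathcal E$ is invariant under $f\mapsto f(\cdot+t)$ for $t\ge0$. We have

$$2\sum_p\frac{m_p}p=\tau_j,\qquad\sum_p\frac{m_p}{p^3}\le\frac{\pi^2}6L,\qquad\sum_pp\,m_p\le j^3L.$$

Write $\hat f(s)=\int f(t)e^{-st}dt$ and $\mathrm i=\sqrt{-1}$. The transforms of elements of $\mathcal E$ are the functions $Q(s)/\prod_p(p+s)^{m_p}$ with $Q$ real and $\deg Q<N$. Define

$$B(s):=\prod_{p=1}^j\Big(\frac{p-s}{p+s}\Big)^{m_p},\qquad\text{so that}\quad|B(\mathrm i\omega)|=1,\quad B(-s)=1/B(s).$$

List the values $p$ with multiplicity as $p_1,\dots,p_N$, and let $B_a$ be the product of the first $a$ factors of $B$. The functions $e_a$ with transforms $\hat e_a=\sqrt{2p_a}\,B_{a-1}/(p_a+s)$ form an orthonormal basis of $\mathcal E$. Indeed, Plancherel's theorem gives their norms. For $a<a'$, the product $\hat e_a(-s)\hat e_{a'}(s)$ has no poles in the right half-plane and is $O(|s|^{-2})$, so its integral over the imaginary axis vanishes.

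Since $|e_a(0)|=\lim_{s\to\infty}|s\hat e_a(s)|=\sqrt{2p_a}$, Cauchy–Schwarz and translation invariance give

$$|f(\tau)|\le\sqrt{2j^3L}\,\|f\|_{L^2(\tau,\infty)}\qquad(f\in\mathcal E).\tag{A.4}$$

Also $B_a+B_{a-1}=\sqrt{2p_a}\,\hat e_a$. Telescoping with alternating signs gives

$$B=(-1)^N+\hat b,\qquad b\in\mathcal E,\quad\|b\|_2^2=2\sum_ap_a\le2j^3L.\tag{A.5}$$

Put $w=\delta\min\{1,\sqrt{\delta/L}\}$, so that $\eta=14j^2Le^{-w/9}$.

**Part (i).** By Theorem 1, $f=\Delta_j-\Delta_j(\infty)$ lies in $\mathcal E$. For $0<\theta\le1/2$, each factor of $|B(-\theta+\mathrm i\omega)|$ is largest at $\omega=0$. Using $\operatorname{artanh}t\le t+\frac49t^3$ on $[0,1/2]$, we obtain

$$\log|B(-\theta+\mathrm i\omega)|\le2\sum_pm_p\operatorname{artanh}(\theta/p)\le\theta\tau_j+\tfrac32L\theta^3.$$

The quotient $\hat f/B=Q(s)/\prod_p(p-s)^{m_p}$ is strictly proper, with all poles in the right half-plane. It is therefore the transform of a function $g$ supported on $(-\infty,0]$, and $\|g\|_2=\|f\|_2$. Plancherel's theorem on the line $\operatorname{Re}s=-\theta$ yields

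$$\|e^{\theta t}f\|_2\le e^{\theta\tau_j+\frac32L\theta^3}\|e^{\theta t}g\|_2\le e^{\theta\tau_j+\frac32L\theta^3}\|f\|_2.$$

Take $\theta=\frac12\min\{1,\sqrt{\delta/L}\}$. Then $\theta\delta=w/2$ and $L\theta^3\le w/8$, so

$$\|f\|_{L^2(\tau_j+\delta,\infty)}\le e^{-w/4}\|f\|_2.\tag{A.6}$$

For the margin $3L$, the factor in Eq. A.6 is $e^{-3L/4}<1/2$. Consequently,

$$\|f\|_2^2\le\tfrac43(\tau_j+3L)\|f\|_\infty^2\le\tfrac{20}3\,jL\,\|f\|_\infty^2.$$

Combining this with Eqs. A.4 and A.6 gives $|f(\tau)|\le4j^2Le^{-w/4}\|f\|_\infty\le\eta\|f\|_\infty$ for all $\tau\ge\tau_j+\delta$.

**Part (ii).** We find $f\in\mathcal E$ such that

$$\sup_{\tau>0}|f-\varphi*\gamma|\le13j^2Le^{-w/9}.\tag{A.7}$$

Theorem 1(iv) then supplies the transformer. If $\delta<L^{1/3}$, then $w<1$ and $f=0$ suffices. Otherwise set

$$\theta=\tfrac16\sqrt{\delta/L},\qquad\sigma^2=16L\theta=\tfrac83\sqrt{\delta L},\qquad w'=\delta^{3/2}/\sqrt L\ge\max\{1,w\}.$$

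The factor $(p-s)/(p+s)$ has squared modulus $(1-\kappa)/(1+\kappa)\le e^{-2\kappa}$ at $s=\theta+\mathrm i\omega$, where

$$\kappa=\frac{2p\theta}{p^2+\theta^2+\omega^2}\ge\frac{2\theta}p-\frac{2\theta(\theta^2+\omega^2)}{p^3}.$$

It follows that

$$\log|B(\theta+\mathrm i\omega)|\le-\theta\tau_j+4L\theta(\theta^2+\omega^2).\tag{A.8}$$

Fix a center $t_0$. The function $\gamma(\cdot-t_0)$ has transform $e^{-st_0+\sigma^2s^2/2}$. Let $g$ be the real Schwartz function whose transform on the imaginary axis is $e^{-st_0+\sigma^2s^2/2}B(-s)$. The factor $B(-s)$ is holomorphic and bounded on $\operatorname{Re}s\le0$, so we may move the inversion contour to $\operatorname{Re}s=-\theta$. Eq. A.8 then gives

$$|g(t)|\le e^{-\theta(t+\tau_j-t_0)+12L\theta^3}\,\frac1{2\pi}\int e^{-4L\theta\omega^2}d\omega\le A(t_0)\,e^{-\theta t},$$

where $A(t_0):=\sigma^{-1}e^{12L\theta^3-\theta(\tau_j-t_0)}$. Since $B\hat g$ is the transform of $\gamma(\cdot-t_0)$, Eq. A.5 shows that for $\tau>0$,

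$$\gamma(\tau-t_0)=\int_{-\infty}^0b(\tau-t)g(t)\,dt+(-1)^Ng(\tau)+\int_0^\tau b(\tau-t)g(t)\,dt.$$

The first term lies in $\mathcal E$ by translation invariance. By Cauchy–Schwarz, the other two have total modulus at most $A(t_0)(1+\sqrt{j^3L/\theta})$.

Multiply by $\varphi(t_0)$ and integrate over $t_0\le\tau_j-\delta$. The integral of the first term converges pointwise, so it lies in the finite-dimensional space $\mathcal E$. Call it $f$. Then

$$\sup_{\tau>0}|f-\varphi*\gamma|\le\frac{1+\sqrt{j^3L/\theta}}{\sigma\theta}\,e^{12L\theta^3-\theta\delta}.$$

Here $12L\theta^3-\theta\delta=-w'/9$, $\sigma\theta=4\sqrt{w'/216}\ge0.27$, and $1/\theta\le6L^{1/3}$. Since $(1+\sqrt6)/0.27<13$, Eq. A.7 follows.

**Part (iii).** Apply Eq. A.7 with $\varphi=\mathbf 1_{(-\infty,t_0]}$ and take $S=1-f$, so that $S(\infty)=1$. The function $1-\varphi*\gamma$ is a Gaussian distribution function centered at $t_0$. Its tails beyond distance $\delta$ are at most $e^{-\delta^2/(2\sigma^2)}=e^{-3w'/16}\le e^{-w/9}$. Adding this to the error in Eq. A.7 gives the stated bounds, and Theorem 1(iv) realizes $S$. □

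### A.3 Proof of Theorem 3

Cauchy's estimate gives $|\Delta_j(\tau)|\le MR^{-j}$. By dominated convergence, $\Delta(\lambda,\infty)=\sum_j\Delta_j(\infty)\lambda^j$ exists on $|\lambda|<R$, and it is bounded there by $M$. Fix $\tau$ and let $G(\lambda)=\Delta(\lambda,\tau)-\Delta(\lambda,\infty)$. This function is holomorphic and bounded by $2M$. It vanishes at zero because $\Delta_0$ is constant.

Suppose $\tau\ge2JL+\delta$. For $1\le j\le J$, Theorem 2(i) bounds the $j$-th coefficient of $G$ by $2MR^{-j}\eta_J(\delta)$. Its Taylor polynomial $G_J$ of degree $J$ is thus bounded by $2MJ\eta_J(\delta)$ on the disc. The remainder $G-G_J$ vanishes to order $J+1$, so the Schwarz lemma gives

$$|(G-G_J)(rR)|\le2M\big(1+J\eta_J(\delta)\big)r^{J+1}.$$

Adding the two bounds proves Eq. 4.

For the upper bound in Eq. 5, let $J=\lfloor\alpha\rfloor$. If $J=0$, the Schwarz lemma gives $|G(rR)|\le2Mr$ directly. Otherwise use Eq. 4 with $\delta=2L(\alpha-J)$, for which $\eta_J(\delta)\to0$.

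For the lower bound, let $j=\lceil\alpha\rceil$ and $\delta=L(j-\alpha)/2$, so that $\eta=\eta_j(\delta)\to0$. For large $L$ we have $2L\alpha\le\tau_j-2\delta$. Take $S$ from Theorem 2(iii) with $t_0=\tau_j-\delta$. By Theorem 1(iv), some transformer has response

$$\Delta(\lambda,\tau)=M\Big(\frac\lambda R\Big)^j\,\frac{2S(\tau)-1}{1+2\eta}.$$

This response has scale $(M,R)$. Its transient at $\lambda=rR$ and $\tau=2L\alpha$ has modulus at least $2Mr^j(1-\eta)/(1+2\eta)$, which tends to $2Mr^j$. □

### A.4 Proofs for Section 3

**Corollary 1.** Let $\Omega=\operatorname{osc}_{(0,\infty)}\Delta_j$. By Theorem 2(i), the values of $\Delta_j$ on $[\tau_j+\delta,\infty)$ lie in an interval of length $2\eta\Omega$. This interval contains $\Delta_j(\tau_j+\delta)$, so $\Omega\le\operatorname{osc}_{(0,\tau_j+\delta]}\Delta_j+2\eta\Omega$. The second claim is Theorem 2(iii) with $t_0=\tau_j-\delta$. □

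**Proposition 1.** In each global head, normalize by $\sum_{s\le i}\varpi(s/n)$ instead of $i$. The averages remain convex combinations, so Lemma A.1 is unchanged. Applying Lemma A.2 to $g\varpi$ replaces $\mathcal Cg$ by $\int_0^xg\varpi\big/\int_0^x\varpi$ throughout Appendix A.1. In the variable $X$, this operator is $\mathcal C$, and $X(1)=1$. Theorem 1 follows in that variable. The proofs of Theorems 2 and 3 use the transformer only through Theorem 1. □

**Proposition 2.** For (i), use tokens $\pm1$ and a prompt of even length $n$ with mean zero. One global head with zero logits computes the running token mean $Z_t$. Steering acts on a separate coordinate that the head does not read, so the cache contribution is zero. The output logits are $\pm(Z_t+\lambda)$, and hence

$$Z_{t+1}=Z_t+\frac{\tanh(Z_t+\lambda)-Z_t+\epsilon_{t+1}}{t+1},$$

where the $\epsilon_t$ are bounded martingale differences. By Doob's inequality, their weighted partial sums are uniformly $O(n^{-1/2})$ in $L^2$. Grönwall's inequality gives convergence, on bounded intervals of $\tau$, to the solution of $Z'=\tanh(Z+\lambda)-Z$ with $Z(0)=0$. At $\lambda=0$ this solution is zero, and $\partial_\lambda Z$ satisfies $(\partial_\lambda Z)'=1$. The limiting mean of the next token, $\tanh(Z+\lambda)$, therefore has first-order coefficient $1+\tau$.

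For (ii), let one global head with zero logits average both the steering coordinate and the indicator of answer tokens. With all positions steered, the averages are $\lambda$ and $1-n/T$. With only position $T$ steered, they are $\lambda/T$ and $1-n/T$. Let the layer output the first average times $Q$ of the second. The difference between the two passes is $\lambda(1-1/T)Q(1-n/T)$, which converges to $\lambda Q(1-e^{-\tau})$. □
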